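\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathcal{E}}
\newcommand{\done}{\hfill$\blacksquare$\par}

\begin{document}

\title{Distributed average tracking with asymptotically least link effort for signals with general linear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how much effort the links of a connected undirected network must supply to track the average of signals with stabilizable linear dynamics and unknown bounded inputs. The algorithms are edge-based, start from zero internal states and share a clock. For the boundary layer algorithm of Zhao, Duan and Li, the sufficient gain $f_0(N-1)$ is replaced by a necessary and sufficient one, given by the sparsest cut. A smooth memoryless coupling is then designed that tracks exponentially without knowing the graph, its size or an input bound. For every bounded uniformly continuous input, its asymptotic peak link effort is the least attainable by any edge-based algorithm, even a centralized one that knows the input in advance. Finally, the hard link limits that permit tracking from all initial states are characterized exactly. If the dynamics have no exponentially unstable mode and the limit exceeds the asymptotic load of the input, a scheduled version of the coupling respects the limit and retains this optimality.
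\end{abstract}

\section{Introduction}

In distributed average tracking, each agent of a network observes one time-varying signal and has to reproduce the mean of all of them. The problem and its applications are surveyed in \cite{Kia}. Signum couplings give exact tracking of signals with bounded derivatives \cite{Chen}. Later work treated robustness to initialization \cite{George}, bounds on higher derivatives \cite{EDCHO} and unbalanced directed graphs \cite{Sun}.

For $N$ signals with general linear dynamics and inputs bounded by $f_0$, Zhao, Duan and Li \cite{ZDL} obtained exact tracking with a continuous coupling. Their main theorem requires a linear gain $c_1\ge 1/(2\lambda_2)$, where $\lambda_2$ is the algebraic connectivity, and a boundary layer gain $c_2\ge f_0(N-1)$. The proof in the extended version \cite{ZLLD} uses the larger value $f_0(N-1)\sqrt N$. Both papers also give adaptive algorithms without global information, for which they prove only ultimate boundedness of the error.

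Two other lines of work bear on the size of the couplings. Coraggio, DeLellis and di Bernardo \cite{Coraggio} derived a sufficient gain for signum-coupled synchronization from the sparsest cut. Ben-Ameur, Bianchi and Jakubowicz \cite{BenAmeur} found exact cut conditions for static consensus by total variation regularization. In flow control, decentralized laws converge to the flow of minimum Euclidean norm \cite{Bauso}, or of minimum $p$-norm for $1<p<\infty$ \cite{Blanchini}, under constant demands. The strategies of \cite{Blanchini} become discontinuous for $p=\infty$, which is the case that measures the most heavily used link.

This note finds the least link effort needed for exact tracking under time-varying inputs, and attains it. We keep the setting of \cite{ZDL}: a connected undirected graph, stabilizable dynamics, bounded inputs, zero initial internal states and a common clock. There are three contributions.

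First, the algorithm of \cite{ZDL} with $c_1\ge1/(2\lambda_2)$ tracks all admissible signals if and only if $c_2\ge\kappa f_0$, where $\kappa$ is the reciprocal of the minimum density of \cite{Coraggio}. The bound of \cite{ZDL} exceeds this threshold on every graph with $N\ge3$, by the factor $N(N-1)/2$ on complete graphs.

Second, and mainly, both gain conditions can be removed. One smooth memoryless coupling, designed from the signal dynamics alone, tracks exponentially on every connected graph for every bounded input. For each such input that is uniformly continuous, no edge-based algorithm tracks with a smaller asymptotic peak link effort. We are not aware of an earlier average tracking algorithm that is optimal input by input in this sense.

Third, we determine exactly when tracking from all initial states is possible if each link has a hard limit at all times. For dynamics without exponentially unstable modes, and inputs whose asymptotic load is below the limit, we give a coupling that obeys the limit and has the same optimality property.

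\emph{Notations}: The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $|S|$ for the cardinality of a set $S$. Symmetric matrices are ordered by definiteness. Vectors $y_1,\dots,y_N$ are stacked into $y$, and $\bar y$ is their mean. A function is \emph{negligible} if it is $o(t^{-k})$ as $t\to\infty$ for every $k$. The letter $C$ denotes positive constants independent of time. Differential relations hold almost everywhere.

\section{Preliminaries}

\subsection{Graph Theory}

Let $\mathcal G$ be a simple graph on $\{1,\dots,N\}$, $N\ge2$, with edge set $\E$ and neighbor sets $\mathcal N_i$.

\begin{assumption}\label{a1}
The edges of $\mathcal G$ are undirected, and any two nodes are joined by a path.
\end{assumption}

Let $\lambda_2>0$ be the second smallest eigenvalue of the Laplacian. For $y_1,\dots,y_N\in R^m$, put $\Theta(y)=\sum_{\{i,j\}\in\E}\|y_i-y_j\|$. The variational characterization of $\lambda_2$ gives
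\begin{equation}\label{poincare}
\lambda_2\|y\|^2\le\sum_{\{i,j\}\in\E}\|y_i-y_j\|^2\le\Theta(y)^2\qquad\text{if }\bar y=0 .
\end{equation}
Let $\partial S$ be the set of edges with exactly one end in $S$, and define
\begin{equation}\label{kappa}
\kappa=\max_{0<|S|<N}\frac{2|S|(N-|S|)}{N|\partial S|}.
\end{equation}
A maximizing set is called a sparsest cut.

\subsection{Flows and Cuts}

A \emph{flow} $v$ assigns vectors $v_{ij}=-v_{ji}\in R^m$ to the edges. We write $\dv_i v=\sum_{j\in\mathcal N_i}v_{ij}$ and $\|v\|_\infty=\max\|v_{ij}\|$. A flow \emph{balances} $F=(f_1,\dots,f_N)$ if $\dv_i v=\bar f-f_i$ for all $i$. The \emph{load} of $F$ is
\[
\mu(F)=\min\{\|v\|_\infty:\ v\text{ balances }F\}.
\]
The next lemma is a vector form of scalar facts in \cite{Coraggio}, \cite{BenAmeur}. The passage to vectors is the classical embedding of Euclidean space into $L_1$.

\begin{lemma}\label{lcut}
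Under Assumption \ref{a1}, $\mu(F)$ is the least $c\ge0$ such that
\begin{equation}\label{dual}
\sum_i y_i^T(f_i-\bar f)\le c\,\Theta(y)\qquad\text{for all }y .
\end{equation}
It is a seminorm, and $\max\{\mu(F):\|f_i\|\le f_0\text{ for all }i\}=\kappa f_0$ in every dimension $m$.
\end{lemma}

\textbf{Proof}: Every flow satisfies
\begin{equation}\label{parts}
\sum_i y_i^T\dv_i v=\sum_{\{i,j\}\in\E}(y_i-y_j)^Tv_{ij}.
\end{equation}
Hence the compact convex set $\{-\dv v:\|v\|_\infty\le c\}$ has support function $c\Theta$. It therefore contains $(f_i-\bar f)_i$ exactly when (\ref{dual}) holds.

We claim that $\sum_i\|y_i-\bar y\|\le\kappa\Theta(y)$. For the indicator of a set, this follows from (\ref{kappa}). A scalar $y$, shifted to be nonnegative, equals $\int_0^\infty 1_{\{y>\theta\}}d\theta$, and $\Theta(y)=\int_0^\infty\Theta(1_{\{y>\theta\}})d\theta$. The triangle inequality then proves the scalar case. For vectors, apply the scalar case to $(\nu^Ty_i)_i$ and average over the unit vectors $\nu$. The average of $|\nu^Tz|$ is a fixed positive multiple of $\|z\|$, so the claim follows.

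If $\|f_i\|\le f_0$, the left side of (\ref{dual}) equals $\sum_i(y_i-\bar y)^Tf_i\le\kappa f_0\Theta(y)$. Thus $\mu(F)\le\kappa f_0$, and (\ref{dual}) shows that $\mu$ is a seminorm. For equality, take a sparsest cut $S$ and a unit vector $\nu$. Put $f_i=f_0\nu$, $y_i=\nu$ on $S$, and $f_i=-f_0\nu$, $y_i=0$ elsewhere. \done

For $m=1$ there is a finer notion of optimality. List the magnitudes $|v_{ij}|$ in decreasing order, one for each edge, and compare the lists lexicographically. Call a flow \emph{level} if, along every oriented cycle, its largest and smallest values sum to zero.

\begin{lemma}\label{llex}
Let $m=1$. Under Assumption \ref{a1}, each $F$ has a unique lexicographically smallest balancing flow $v^*(F)$. It is the only level flow that balances $F$, and it is continuous in $F$.
\end{lemma}

\textbf{Proof}: If two flows agree outside a set of edges and one has a smaller maximal magnitude on that set, then it is lexicographically smaller. A smallest balancing flow exists by successive minimization over compact sets. It is level, since otherwise adding a constant around a cycle would reduce the maximal magnitude on that cycle.

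Let $v$ be a level balancing flow and $v'\ne v$ another balancing flow. Orient the set $\E'$ of edges on which they differ so that $v'-v>0$. Since $v'-v$ has zero divergence, each edge of $\E'$ lies on a directed cycle in $\E'$. Take such a cycle through an edge attaining $a=\max_{\E'}|v|$. As $v$ is level, $v=a$ on some edge of this cycle, and $v'>a$ there. So $v$ is lexicographically smaller than $v'$, which proves both uniqueness claims.

If $F_k\to F$, the flows $v^*(F_k)$ are bounded, and their limit points are level and balance $F$. This gives continuity. \done

\section{Distributed average tracking with the least static coupling strengths}

The reference signals obey
\begin{equation}\label{ref}
\dot r_i=Ar_i+Bf_i(t),\qquad r_i\in R^n,\quad f_i\in R^m,\quad i=1,\dots,N .
\end{equation}
Throughout, the input $F=(f_1,\dots,f_N)$ is measurable and bounded. It is not available to the agents.

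\begin{assumption}\label{a2}
The pair $(A,B)$ is stabilizable, and $B$ has full column rank.
\end{assumption}

The rank condition is a normalization. For any $B\ne0$, one may replace $B$ and $f_i$ by $BU$ and $U^Tf_i$, where the columns of $U$ are an orthonormal basis of the range of $B^T$.

An \emph{edge-based algorithm} has the form
\begin{equation}\label{alg}
\dot s_i=As_i+B\sum_{j\in\mathcal N_i}u_{ij}(t),\qquad x_i=s_i+r_i,\qquad s_i(0)=0,
\end{equation}
where $u(t)$ is a flow, measurable and locally bounded in $t$. We call $\|u(t)\|_\infty$ the \emph{peak link effort}. In our lower bounds, $u$ may be produced by any rule, including a centralized or noncausal one.

Antisymmetry gives $\dot{\bar s}=A\bar s$, so $\bar s=0$. The tracking errors $\xi_i=x_i-\bar r$ therefore satisfy
\begin{equation}\label{err}
\dot\xi_i=A\xi_i+Bw_i,\qquad w_i=\dv_i u+f_i-\bar f,\qquad \bar\xi=0,\quad\bar w=0 .
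\end{equation}
In particular, $u$ balances $F-w$. \emph{Tracking} means $\xi(t)\to0$. By the \emph{initial state} we mean $r(0)$, so $\xi(0)$ can be any vector with zero mean.

\begin{lemma}\label{llow}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $F$ be uniformly continuous. If an edge-based algorithm achieves tracking, then
\[
\limsup_{t\to\infty}\|u(t)\|_\infty\ge\limsup_{t\to\infty}\mu(F(t)).
\]
\end{lemma}

\textbf{Proof}: Fix $h>0$, and let a superscript $h$ denote the average over $[t,t+h]$. By (\ref{err}),
\[
Bw_i^h=\frac{\xi_i(t+h)-\xi_i(t)}{h}-A\xi_i^h\to0,
\]
so $w^h\to0$. Since $u^h$ balances $F^h-w^h$,
\[
\mu(F(t))\le\sup_{[t,t+h]}\|u\|_\infty+\mu(w^h)+\mu(F(t)-F^h).
\]
Let $t\to\infty$, and then $h\to0$. The last term tends to zero with $h$, uniformly in $t$. \done

All couplings designed below use only relative states. They have the form
\begin{equation}\label{coupling}
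u_{ij}=\psi_t(\|\omega_{ij}\|)\frac{\omega_{ij}}{\|\omega_{ij}\|},\qquad
\omega_{ij}=K(x_i-x_j),\qquad K=-B^TP,
\end{equation}
with $u_{ij}=0$ when $\omega_{ij}=0$. Here $P>0$ is constant or locally Lipschitz in time. In each design, $u$ is globally Lipschitz in $x$ on bounded time intervals, so solutions are unique and exist for all $t\ge0$.

Put $y_i=B^TP\xi_i$ and $V=\sum_i\xi_i^TP\xi_i$. For $e=\{i,j\}$, put $\rho_e=\|y_i-y_j\|=\|\omega_{ij}\|$. From (\ref{dual}), (\ref{parts}) and (\ref{err}),
\begin{align}
y^Tw&\le\sum_{e\in\E}\rho_e\big[\mu(F(t))-\psi_t(\rho_e)\big],\label{power}\\
\dot V&=\sum_i\xi_i^T(\dot P+PA+A^TP)\xi_i+2y^Tw.\label{Vdot}
\end{align}
Fix $\varepsilon,\varphi>0$, and let $\delta(t)=\varepsilon e^{-\varphi t}$.

\begin{algorithm}[from \cite{ZDL}, with free gains]\label{alg1}
Use (\ref{alg}) and (\ref{coupling}) with these choices.
\begin{enumerate}
\item For some $Q>0$, let $P>0$ solve
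\begin{equation}\label{are}
PA+A^TP-PBB^TP+Q=0 .
\end{equation}
\item For constants $c_1,c_2\ge0$, take $\psi_t(\rho)=c_1\rho+c_2\rho/(\rho+\delta(t))$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. Consider Algorithm \ref{alg1} and inputs with $\|f_i(t)\|\le f_0$, where $f_0>0$.
\begin{enumerate}
\item If $c_1\ge1/(2\lambda_2)$ and $c_2\ge\kappa f_0$, then $\xi\to0$ exponentially for every such input and every initial state.
\item If $c_2<\kappa f_0$, there is a constant input of this class for which tracking fails from every initial state, whatever $c_1$ is.
\item If $c_1<1/(2\lambda_2)$, there are scalar $A$, $B$, $Q$ satisfying the assumptions such that, for every $c_2$, tracking fails from some initial state.
\end{enumerate}
\end{theorem}

\textbf{Proof}: 1) Let $\alpha=\lambda_{\min}(Q)/\lambda_{\max}(P)$. Combining (\ref{poincare}) and (\ref{power})--(\ref{are}), we get, for any $\psi_t$,
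\begin{equation}\label{basic}
\dot V\le-\alpha V+2\sum_{e\in\E}\rho_e\Big[\frac{\rho_e}{2\lambda_2}+\mu(F(t))-\psi_t(\rho_e)\Big].
\end{equation}
Lemma \ref{lcut} gives $\mu(F(t))\le c_2$. Each summand is thus at most $c_2\rho_e\delta/(\rho_e+\delta)\le c_2\delta$. Hence $\dot V\le-\alpha V+2|\E|c_2\delta$, and $V$ decays exponentially.

2) By Lemma \ref{lcut}, some constant input of the class has load $\kappa f_0$. If $\xi\to0$, the linear part of the coupling tends to zero, so $\limsup\|u\|_\infty\le c_2<\kappa f_0$. This contradicts Lemma \ref{llow}.

3) Take $A=a$, $B=Q=1$ and $F=0$. Then $P=a+\sqrt{a^2+1}$, and $\sigma=a-c_1\lambda_2P>0$ for large $a$. If $z$ is a Laplacian eigenvector for $\lambda_2$, then (\ref{parts}) gives $z^T\dot\xi\ge\sigma z^T\xi-c_2\Theta(z)$. So $z^T\xi$ diverges when $z^T\xi(0)>c_2\Theta(z)/\sigma$. \done

\begin{remark}
Since $|\partial S|\ge1$, we have $\kappa\le N/2$, so Theorem \ref{t1} contains Theorem 1 of \cite{ZDL}. Applying (\ref{poincare}) to centered indicators also gives $\kappa\le2/\lambda_2$. Thus $c_2=2f_0/\lambda_2$ is always enough. On the complete graph, $\kappa=2/N$.
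\end{remark}

\section{Distributed average tracking with least link effort and no global information}

The gains in Theorem \ref{t1} depend on global data and are sized for the worst input. We now remove them. Define
\begin{equation}\label{g}
p(t)=\sqrt{1+t},\qquad g_t(\rho)=p(t)\rho+\frac1{p(t)}\arsinh\frac{\rho}{\delta(t)} .
\end{equation}

\begin{algorithm}\label{alg2}
Use (\ref{alg}) and (\ref{coupling}) with these choices.
\begin{enumerate}
\item For some $Q>0$, let $P>0$ solve (\ref{are}).
\item Take $\psi_t=g_t$.
\end{enumerate}
\end{algorithm}

This coupling is smooth in $(t,\omega_{ij})$, because $\arsinh(z)/z$ is even and real analytic. The second term of $g_t$ reaches any fixed level $a$ within the radius $\delta e^{ap}$, which shrinks exponentially. Indeed, $\arsinh z\ge\ln z$ implies
\begin{equation}\label{layer}
\rho\Big[a-\min\Big\{c,\frac1p\arsinh\frac\rho\delta\Big\}\Big]\le a\,\delta e^{ap}
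\qquad(\rho\ge0,\ \ 0\le a\le c\le\infty,\ \ a<\infty),
\end{equation}
since the bracket is nonpositive for $\rho\ge\delta e^{ap}$. On the other hand, multiplying $\rho$ by a power of $t$ raises this term by only $O(\ln t/\sqrt t)$. A rough estimate of the error therefore gives a sharp estimate of the effort. The following lemma makes this precise, in a form that also serves Section V. Write
\[
\hat\mu(t)=\sup_{t-1/t\le\tau\le t}\mu(F(\tau)),\qquad t\ge1 .
\]

\begin{lemma}\label{leff}
Under Assumptions \ref{a1} and \ref{a2}, consider (\ref{coupling}) with $\psi_t=\min\{c,g_t\}$, where $\limsup_{t\to\infty}\mu(F(t))<c\le\infty$. Suppose that $P$, $P^{-1}$ and $\dot P$ grow at most polynomially, and that $\xi$ is negligible. Then, as $t\to\infty$,
\begin{equation}\label{effort}
\|u(t)\|_\infty\le\hat\mu(t)+O\Big(\frac{\ln t}{\sqrt t}\Big).
\end{equation}
\end{lemma}

\textbf{Proof}: Let $M=(B^TPB)^{-1}$ and $W=(\sum_iy_i^TMy_i)^{1/2}$. By (\ref{err}),
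\begin{equation}\label{W}
\tfrac12\tfrac{d}{dt}W^2=y^T(w+d),\qquad d_i=MB^T(\dot P+PA)\xi_i+\tfrac12\dot My_i .
\end{equation}
The matrices $M$, $M^{-1}$ and $\dot M$ grow at most polynomially, so $W$ and $d$ are negligible.

Fix a large $t$. Put $J=[t-1/t,t]$, $\eta=1/p(t)$ and $a=\hat\mu(t)+2\eta$. Then $a<c$, and $a$ is bounded independently of $t$. By (\ref{poincare}), there is $k>0$, independent of $t$, such that on $J$
\[
t^{-k}W\le\Theta(y)\le t^kW,\qquad y^Td\le\eta\,\Theta(y).
\]
On $J$ we also have $\delta\le e^{\varphi}\delta(t)$ and $p\le p(t)$. Hence (\ref{power}), (\ref{layer}) and (\ref{W}) give, for $\tau\in J$,
\[
\tfrac12\tfrac{d}{d\tau}W^2\le\sum_{e\in\E}\rho_e\big[a-\eta-\psi_\tau(\rho_e)\big]\le-\eta t^{-k}W+\Delta,
\qquad\Delta=C\delta(t)e^{ap(t)} .
\]
Let $W_*=2t^k\Delta/\eta$. Wherever $W\ge W_*$ in $J$, we have $\dot W\le-\eta t^{-k}/2$. Since $W$ is negligible, $W(t-1/t)<\eta t^{-k-1}/2$. So $W$ cannot stay above $W_*$ throughout $J$, and once it is at most $W_*$ it remains so. It follows that $W(t)\le W_*$, and
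\[
\rho_e(t)\le t^kW_*\le Ct^{2k+1}\delta(t)e^{ap(t)} .
\]
Using $\arsinh z\le\ln(1+2z)$, we obtain at time $t$
\[
g_t(\rho_e)\le Ct^{2k+2}\delta e^{ap}+\frac1p\ln\big(1+Ct^{2k+1}e^{ap}\big)\le a+O\Big(\frac{\ln t}{\sqrt t}\Big),
\]
because $\delta e^{ap}$ is exponentially small. This proves (\ref{effort}). \done

We can now state the main result.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg2} has the following properties for every initial state and every bounded measurable input $F$.
\begin{enumerate}
\item The tracking error tends to zero exponentially, and (\ref{effort}) holds.
\item If $F$ is uniformly continuous, then
\begin{equation}\label{opt}
\limsup_{t\to\infty}\|u(t)\|_\infty=\limsup_{t\to\infty}\mu(F(t)).
\end{equation}
No edge-based algorithm that achieves tracking for this input has a smaller value.
\item If $F$ is globally Lipschitz, then $\|u(t)\|_\infty-\mu(F(t))\to0$ and
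\[
\sum_{j\in\mathcal N_i}u_{ij}(t)-\big(\bar f(t)-f_i(t)\big)\to0,\qquad i=1,\dots,N .
\]
\item If $F$ is globally Lipschitz and $m=1$, then $u(t)-v^*(F(t))\to0$.
\end{enumerate}
\end{theorem}

\textbf{Proof}: 1) Let $a=\sup_t\mu(F(t))$. Once $p(t)\ge1/(2\lambda_2)$, inequalities (\ref{basic}) and (\ref{layer}), with $c=\infty$, give
\[
\dot V\le-\alpha V+2|\E|a\varepsilon\, e^{-\varphi t+a\sqrt{1+t}} .
\]
Thus $V=O(e^{-\alpha't})$ for every $\alpha'<\min\{\alpha,\varphi\}$. Lemma \ref{leff} then yields (\ref{effort}).

2) This follows from (\ref{effort}) and Lemma \ref{llow}.

3) The function $z=\dot y$ is locally Lipschitz and has zero mean. Since $P$ is constant,
\begin{equation}\label{z}
Mz_i=w_i+d_i,\qquad d_i=MB^TPA\xi_i\to0 .
\end{equation}
Write $u_{ij}=-G_t(y_i-y_j)$, where $G_t(\omega)=g_t(\|\omega\|)\omega/\|\omega\|$. The Jacobian of $G_t$ is symmetric. Its eigenvalues are among $g_t'(\|\omega\|)$ and $g_t(\|\omega\|)/\|\omega\|$, so it is at least $pI$. Differentiating (\ref{g}) in $t$ gives
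\[
|\partial_tg_t(\rho)|\le\frac{\dot p}{p}\,g_t(\rho)+\frac\varphi p .
\]
By 1), $u$ is bounded. Hence $\partial_tG_t$ is bounded along the trajectory, as are $\dot\xi$ and $\dot d$. The derivative $\dot F$ is bounded by hypothesis. Differentiating (\ref{z}) and using (\ref{parts}) and (\ref{poincare}), we find
\[
\tfrac12\tfrac d{dt}\sum_iz_i^TMz_i\le-p\sum_{\{i,j\}\in\E}\|z_i-z_j\|^2+C\|z\|\le-\lambda_2p\|z\|^2+C\|z\| .
\]
As $p\to\infty$, this forces $z\to0$, and (\ref{z}) gives $w\to0$. That is the second claim.

Since $u$ balances $F-w$, we have $\|u\|_\infty\ge\mu(F)-\mu(w)$. The matching upper bound follows from (\ref{effort}), because $\hat\mu(t)-\mu(F(t))\to0$.

4) Fix an oriented cycle. The values $\omega_{ij}$ along it sum to zero. Let $\omega^+\ge0$ be the largest of them and $-\omega^-\le0$ the smallest. Then $\omega^+\le N\omega^-$ and $\omega^-\le N\omega^+$. The extreme values of $u$ along the cycle are $g_t(\omega^+)$ and $-g_t(\omega^-)$. Since $\arsinh(N\theta)\le\arsinh\theta+\ln N$ for $\theta\ge0$,
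\[
|g_t(\omega^+)-g_t(\omega^-)|\le p\,\Theta(y)+\frac{\ln N}{p}\to0 .
\]
Let $(F^\circ,u^\circ)$ be any limit point of the bounded function $(F(t),u(t))$ as $t\to\infty$. Then $u^\circ$ is level, and it balances $F^\circ$ by 3). Lemma \ref{llex} gives $u^\circ=v^*(F^\circ)$. The claim follows from the continuity of $v^*$. \done

\begin{remark}
Algorithm \ref{alg2} uses none of $N$, $\lambda_2$, $\kappa$ and $f_0$. Unlike the adaptive algorithms of \cite{ZDL}, \cite{ZLLD}, it has no states on the edges, and its error is proved to vanish. Its slope at the origin, $p+1/(p\delta)$, is eventually smaller than the slope $c_1+c_2/\delta$ of Algorithm \ref{alg1} for any $c_2>0$. Statement 3) also gives a precise meaning to the absence of chattering: the control of each agent approaches a Lipschitz signal.
\end{remark}

\begin{remark}
The inverse of the second term in (\ref{g}) is proportional to the derivative of the penalty $\cosh(pv)$. Obtaining decentralized flow laws from edge penalties is the idea of \cite{Blanchini}. Exponential penalties are a classical device for minimizing congestion \cite{SM}, and their limits in static linear programs are studied in \cite{CSM}. What is added here is the joint choice of $p(t)$ and $\delta(t)$. It makes the optimum hold along time-varying inputs and through general linear dynamics.
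\end{remark}

\section{Distributed average tracking under a hard link limit}

Theorem \ref{t2} does not limit the transient effort. We now require $\|u(t)\|_\infty\le c$ for all $t$, where $0<c<\infty$. We clip $g_t$ and lower the feedback gain over time, using a Riccati family of the kind familiar from low gain design \cite{Lin}, \cite{Zhou}.

Choose a matrix $H$ and $\gamma_0\in(0,1]$ such that $A+BH+\gamma_0I$ is Hurwitz. For $0<\gamma\le\gamma_0$, let $P_\gamma>0$ be the stabilizing solution of
\begin{equation}\label{lowgain}
P_\gamma(A+\gamma I)+(A+\gamma I)^TP_\gamma-P_\gamma BB^TP_\gamma+\gamma^{2n}I=0 .
\end{equation}

\begin{lemma}\label{lP}
Let Assumption \ref{a2} hold, and let $A$ have no eigenvalue with positive real part. Then $P_\gamma$ is continuously differentiable in $\gamma$, and there is $b>0$ such that, for $0<\gamma\le\gamma_0$,
\[
b^{-1}\gamma^{2n}I\le P_\gamma\le b\gamma I,\qquad 0\le\frac{dP_\gamma}{d\gamma}\le b\gamma^{-2n}I .
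\]
\end{lemma}

\textbf{Proof}: The constants in this proof are independent of $\gamma$ and of the unit vector $x$ below. By linear quadratic theory, $x^TP_\gamma x$ is the minimum of
\begin{equation}\label{cost}
\int_0^\infty e^{2\gamma t}\big(\gamma^{2n}\|\zeta\|^2+\|\nu\|^2\big)dt
\quad\text{subject to}\quad\dot\zeta=A\zeta+B\nu,\quad\zeta(0)=x .
\end{equation}
Write $\det(\lambda I-e^{A\tau})=\lambda^n+\sum_{j=1}^na_j(\tau)\lambda^{n-j}$. For $\tau\ge0$, the roots lie in the closed unit disc, so $|a_j(\tau)|\le\binom nj$. The Cayley--Hamilton theorem gives $\sum_ja_j(\tau)e^{-jA\tau}=-I$. Define
\[
\phi(t)=\gamma\sum_{j=1}^n\frac1j\,a_j(t/j)\,1_{[0,j/\gamma]}(t).
\]
Then $|\phi|\le2^n\gamma$, the support of $\phi$ lies in $[0,n/\gamma]$, and $\int_0^\infty e^{-At}\phi(t)dt=-I$. The solution of $\dot z=Az+\phi x$, $z(0)=x$, therefore vanishes for $t\ge n/\gamma$. Before that time, $\|z\|\le C\gamma^{1-n}$, because $\|e^{At}\|\le C(1+t)^{n-1}$. Consequently,
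\[
\int_0^\infty e^{2\gamma t}\gamma^{2n}\|z\|^2dt\le C\gamma,\qquad\int_0^\infty e^{2\gamma t}\phi^2dt\le C\gamma .
\]
Let $\dot\chi=(A+BH)\chi-\phi x$ with $\chi(0)=0$. The kernels $e^{(A+BH+\gamma I)t}$ have uniformly bounded $L_1$ norms, so Young's inequality gives $\int_0^\infty e^{2\gamma t}\|\chi\|^2dt\le C\gamma$. The pair $\zeta=z+\chi$, $\nu=H\chi$ is feasible in (\ref{cost}). Hence $P_\gamma\le C\gamma I$.

Next, evaluate (\ref{lowgain}) on a unit eigenvector of $P_\gamma$ with eigenvalue $\theta$. This gives $\gamma^{2n}\le C(\theta+\theta^2)\le C\theta$, which is the lower bound.

Finally, $A_\gamma=A+\gamma I-BB^TP_\gamma$ is Hurwitz. The implicit function theorem shows that $P_\gamma$ has a continuous derivative $P_\gamma'$, and
\begin{align*}
P_\gamma'A_\gamma+A_\gamma^TP_\gamma'&=-(2P_\gamma+2n\gamma^{2n-1}I),\\
P_\gamma A_\gamma+A_\gamma^TP_\gamma&=-(P_\gamma BB^TP_\gamma+\gamma^{2n}I).
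\end{align*}
Comparing these Lyapunov equations yields $0\le P_\gamma'\le C\gamma^{-2n}P_\gamma\le C\gamma^{-2n}I$. \done

\begin{algorithm}\label{alg3}
Use (\ref{alg}) and (\ref{coupling}) with these choices.
\begin{enumerate}
\item For $k\ge1$, set $t_k=(k!)^2$ and $\gamma_k=\gamma_0/((k+1)t_k)$. Let $\gamma(t)$ be the continuous function that equals $\gamma_0$ on $[0,1]$, equals $\gamma_k$ on $[t_k+1,t_{k+1}]$, and is affine on $[t_k,t_k+1]$.
\item Take $P(t)=P_{\gamma(t)}$ and $\psi_t=\min\{c,g_t\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $\Lambda$ be the largest real part of an eigenvalue of $A$.
\begin{enumerate}
\item Suppose that $\Lambda\le0$ and $\limsup_{t\to\infty}\mu(F(t))<c$. Then, from every initial state, Algorithm \ref{alg3} keeps $\|u\|_\infty\le c$, makes $\xi$ negligible and satisfies (\ref{effort}). If $F$ is uniformly continuous, it also attains the optimal value (\ref{opt}).
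\item Let $f_0>0$. There is an edge-based algorithm with $\|u\|_\infty\le c$ that achieves tracking for all initial states and all continuous inputs with $\|f_i\|\le f_0$ if and only if
\[
\big(\Lambda<0\ \text{ and }\ c\ge\kappa f_0\big)\qquad\text{or}\qquad\big(\Lambda=0\ \text{ and }\ c>\kappa f_0\big).
\]
\end{enumerate}
\end{theorem}

\textbf{Proof}: 1) The limit holds by construction, so $\|w\|\le w_0$ for some constant $w_0$. Choose $\eta>0$ and $t_*$ such that $\mu(F(t))\le c-\eta$ for $t\ge t_*$. Put
\[
y_*=2\eta\sqrt{\lambda_2},\qquad\beta=b\|B\|^2,\qquad q(t)=2|\E|c\,\delta(t)e^{cp(t)} .
\]
The schedule is nonincreasing, so $\dot P\le0$. Use (\ref{lowgain}) in (\ref{Vdot}), and apply (\ref{power}), (\ref{layer}) with $a=c$, and (\ref{poincare}). Together with Lemma \ref{lP}, this gives, for $t\ge t_*$,
\begin{equation}\label{sat}
\dot V\le-2\gamma V+\|y\|(\|y\|-y_*)+q,\qquad\|y\|^2\le\beta\gamma V .
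\end{equation}

We first show that $\gamma V$ becomes small. Let $T_k=t_k+1$. Along the actual trajectory, consider $U=\sum_i\xi_i^TP_{\gamma_k}\xi_i$ and $\tilde y_i=B^TP_{\gamma_k}\xi_i$, with $k$ fixed. By (\ref{err}) and (\ref{lowgain}), for $t\ge0$,
\[
\dot U\le\|\tilde y\|^2+2w_0\|\tilde y\|\le2\beta\gamma_kU+w_0^2 .
\]
Since $U(T_k)=V(T_k)$ and $\gamma_kT_k\to0$,
\[
\gamma_kV(T_k)\le e^{2\beta\gamma_kT_k}\big(b\gamma_k^2\|\xi(0)\|^2+w_0^2\gamma_kT_k\big)\to0 .
\]
Fix $k$ such that $T_k\ge t_*$ and $\beta\gamma_k\big(V(T_k)+\int_0^\infty q\big)<y_*^2$. Then $\|y(T_k)\|<y_*$. As long as $\|y\|\le y_*$ after $T_k$, (\ref{sat}) gives $V\le V(T_k)+\int_0^\infty q$, and hence $\|y\|<y_*$. So $\|y\|$ never reaches $y_*$, and $\dot V\le-2\gamma V+q$ on $[T_k,\infty)$.

Let $\Gamma(t)=\int_0^t\gamma$. Since $\Gamma(t)=o(t)$, the function $e^{2\Gamma}q$ is integrable. Therefore $V\le Ce^{-2\Gamma}$ and
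\[
\|\xi(t)\|^2\le C\gamma(t)^{-2n}e^{-2\Gamma(t)} .
\]
For $l\ge1$ and $t\in[t_l,t_{l+1}]$, we have $1/\gamma(t)\le2t^2/\gamma_0$ and $\ln t\le2(l+1)\ln(l+1)$, while
\[
\Gamma(t)\ge\sum_{j=1}^{l-1}\gamma_j(t_{j+1}-t_j)\ge\gamma_0\,\frac{l(l-1)}2 .
\]
Thus $\Gamma(t)/\ln t\to\infty$, and $\xi$ is negligible. As $|\dot\gamma|\le1$, Lemma \ref{lP} shows that $P$, $P^{-1}$ and $\dot P$ grow at most polynomially. Lemmas \ref{leff} and \ref{llow} give the remaining claims.

2) If $\Lambda\le0$ and $c>\kappa f_0$, apply 1) and Lemma \ref{lcut}. If $\Lambda<0$ and $c=\kappa f_0$, take $\psi_t=\min\{c,g_t\}$ and the constant matrix $P>0$ with $PA+A^TP=-I$. Then (\ref{power}), (\ref{Vdot}) and (\ref{layer}) give $\dot V\le-\|\xi\|^2+q$, so $\xi\to0$.

Conversely, Lemmas \ref{lcut} and \ref{llow} show that $c\ge\kappa f_0$ is necessary. Suppose that $z^*A=\lambda z^*$, with $z\ne0$ and $\operatorname{Re}\lambda\ge0$. Let $S$ be a sparsest cut, and define
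\[
\sigma(t)=\operatorname{Re}\Big(e^{-\lambda t}z^*\sum_{i\in S}\xi_i\Big),\qquad
\nu(t)^T=\operatorname{Re}\big(e^{-\lambda t}z^*B\big).
\]
Then $\dot\sigma=\nu^T\sum_{i\in S}w_i$, and tracking would imply $\sigma\to0$. Choose the continuous inputs $f_i=\pm f_0\nu/(\|\nu\|+e^{-t})$, with the plus sign exactly on $S$. Flows inside $S$ cancel, so $\|\sum_{i\in S}\dv_iu\|\le c|\partial S|$. By (\ref{kappa}),
\[
\dot\sigma\ge|\partial S|\Big(\frac{\kappa f_0\|\nu\|^2}{\|\nu\|+e^{-t}}-c\|\nu\|\Big)
\ge|\partial S|\big((\kappa f_0-c)\|\nu\|-\kappa f_0e^{-t}\big).
\]
If $\operatorname{Re}\lambda>0$, the right side is integrable. If $c\le\kappa f_0$, it is bounded below by an integrable function. In both cases, $\sigma(t)\ge\sigma(0)-C$, with $C$ independent of the initial state. Tracking then fails for large $\sigma(0)$. This excludes all remaining cases. \done

\begin{remark}
Low gain parameters are usually scheduled by the state. On a network, this would give different edges different matrices $K$, and (\ref{power}) would be lost. The saturated synchronization protocols of \cite{Liu} use additional dynamic variables that are exchanged between neighbors. The bounded time-varying feedback of \cite{Xie} is semi-global. Here $\liminf t\gamma(t)=0$ captures every initial state, and $\Gamma(t)/\ln t\to\infty$ then removes the error. The role of the schedule in Theorem \ref{t3} is to tolerate unknown inputs whose load is arbitrarily close to the link limit. We do not claim an exponential rate for Algorithm \ref{alg3}.
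\end{remark}

\section{Example}

The quantities above can be computed by hand. Take the ring with nodes $1,\dots,6$ in order, any single-input pair satisfying Assumption \ref{a2}, and the inputs $f_i(t)=\frac{i+1}2\sin t$ used in \cite{ZDL}. Then $f_0=3.5$ and $\kappa=3/2$. The rule of \cite{ZDL} requires $c_2\ge17.5$. By Theorem \ref{t1}, the exact threshold for this input bound is $5.25$.

The balancing flows on the edges $(1,2),\dots,(5,6),(6,1)$ are $\frac14(5,8,9,8,5,0)\sin t$ plus a value common to all edges. The level one is
\[
v^*(F(t))=\tfrac18(1,7,9,7,1,-9)\sin t .
\]
By Theorem \ref{t2}, the six link signals of Algorithm \ref{alg2} approach these sinusoids, with no knowledge of the ring or of $f_0$. The asymptotic peak link effort is $1.125$, and no edge-based algorithm tracks with less. If $\Lambda\le0$, Algorithm \ref{alg3} attains the same value under any hard limit $c>1.125$.

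\section{Conclusions}

For bounded uniformly continuous inputs, the least asymptotic peak link effort of edge-based average tracking equals the asymptotic load of the input. A smooth memoryless coupling attains it without global information. The worst-case load $\kappa f_0$ is the exact boundary layer gain for the algorithm of \cite{ZDL}. Together with the spectrum of $A$, it also decides which hard link limits are feasible. As in the main theorem of \cite{ZDL}, the analysis assumes undirected links, zero initial internal states, a common clock and exact measurements, and the slope of the coupling at the origin grows with time. The best compromise between link effort and accuracy under measurement noise is left open.

\end{document}
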